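\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[compress]{cite}
\usepackage{amsmath, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\Left}{\mathrm{L}}
\newcommand{\Right}{\mathrm{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Weak Invariance of Complete Vector Fields and Their Flows:\\
A Short Proof by Conjugation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Weak invariance allows a dynamical system to break a Lie group symmetry, provided that a vector field on the group accounts for the defect. Welde and van Goor proved that, for an effective action of a connected group, a complete vector field is weakly invariant exactly when its flow is. Their proof first computes that the vector field on the group is group linear, and then invokes a completeness theorem for such fields. We give a proof that needs neither step: the integral curves on the group are obtained by conjugating the action with the given flow. Group linearity becomes a consequence, and the group need not be connected. For a free and proper action with a global section, we also read their cascade decomposition directly off the definition of weak invariance.
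\end{abstract}

\section{Introduction}

Symmetry simplifies a nonlinear system by separating the motion between group orbits from the motion along them. Under classical invariance, the first motion drives left-invariant dynamics on the group \cite{Grizzle1985}. Under partial symmetry, the cascade survives but the driven dynamics are arbitrary \cite{Nijmeijer1985}. Welde and van Goor \cite{WvG} introduced an intermediate condition, \emph{weak invariance}, which pairs a vector field $V$ on the state space $M$ with a vector field $W$ on the symmetry group $G$. They proved two theorems about it. The first says that, for an effective action of a connected group, a complete $V$ is weakly invariant if and only if its flow is \cite[Thm.~1]{WvG}. The second says that, for a free and proper action with a global section, a weakly invariant system is a cascade whose driven part is group affine in the sense of \cite{Barrau2017} (see \cite[Thm.~2]{WvG}).

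The difficulty in the first theorem is that $W$ is not assumed to be complete, so its flow must be shown to exist. The proof in \cite{WvG} has three stages.
\begin{enumerate}
\item A calculation with the differentials of the action, together with the injectivity of its infinitesimal generator, shows that $W$ is group linear \cite[Prop.~3]{WvG}.
\item Group linear fields on connected groups are complete. This is quoted from Jouan \cite[Thm.~1]{Jouan2010}, who shows that products of integral curves are integral curves, and then uses that a neighborhood of the identity generates $G$.
\item Uniqueness of integral curves on $M$ relates the two flows.
\end{enumerate}
The sequel by Welde, Link, and van Goor \cite{WLvG} treats control systems under free and proper actions. In that setting it gives a shorter calculation for the first stage, and it derives the cascade and a converse using a principal connection.

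In this work, we start from the third stage. It says that the integral curves of $W$, for as long as they exist, are given by conjugation with the flow of $V$. Conjugation is defined for all time and automatically respects products, so one only has to check that it preserves $G$, and this can be checked on generators. After fixing notation (in Sec.~\ref{sec:prelim}), we use this observation (in Sec.~\ref{sec:flows}) to prove the first theorem for complete vector fields and effective actions of any Lie group, connected or not. We then prove the second theorem (in Sec.~\ref{sec:cascade}) by one substitution in the definition, and we close (in Sec.~\ref{sec:conclusion}) with a summary.

The ingredients have clear precedents. The conjugation formula appears in \cite[Props.~1 and~2]{WvG}, for maps and flows already known to be weakly invariant. Passing from an open set to the subgroup it generates is the device used by Jouan, who also refers to Bourbaki. Our contribution is to apply that device to the conjugation in order to \emph{construct} the flow of $W$.

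\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Vector Fields and Flows}

Manifolds, including Lie groups, are smooth, nonempty, Hausdorff, second countable, and without boundary. We write $\X(M)$ for the smooth vector fields on $M$, and $\Diff(M)$ for its diffeomorphisms. The latter is used only as an abstract group. A \emph{flow} is a smooth action of $\mathbb{R}$. We use the basic theorem on ordinary differential equations in the following form.

\begin{fact}[{see \cite[Ch.~9]{Lee2013}}]
\label{fact:ode}
Each $V \in \X(M)$ has a unique maximal integral curve $t \mapsto \tau^V_t(p)$ starting at each $p \in M$. The map $(t,p) \mapsto \tau^V_t(p)$ is smooth, and its domain is an open set containing $\{0\} \times M$. If this domain is $\mathbb{R} \times M$, then $V$ is called \emph{complete} and $\tau^V$ is a flow. Every flow arises in this way from its velocity field at $t=0$.
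\end{fact}

\subsection{Lie Groups and Their Actions}

Let $G$ be a Lie group with identity $e$, Lie algebra $\mathfrak{g} = \T_eG$, translations $\Left_g(h) = gh = \Right_h(g)$, and group of smooth automorphisms $\Aut(G)$. A field $W \in \X(G)$ is \emph{group linear} when
\begin{equation}
W(gh) = \diff\Right_h W(g) + \diff\Left_g W(h)
\label{eq:linear}
\end{equation}
for all $g,h \in G$.

Throughout, $\Phi : G \times M \to M$ is a smooth left action, and we write $\Phi(g,p) = \Phi_g(p) = \Phi^p(g) = g \cdot p$. The action is \emph{effective} when the homomorphism $g \mapsto \Phi_g$ is injective.

\subsection{Weak Invariance}

Both of the following definitions are from \cite{WvG}.

\begin{definition}
A field $V \in \X(M)$ is \emph{weakly $\Phi$-invariant} with respect to $W \in \X(G)$ when, for all $g \in G$ and $p \in M$,
\begin{equation}
V(g \cdot p) = \diff\Phi\big(W(g), V(p)\big).
\label{eq:weak_field}
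\end{equation}
\end{definition}

\begin{definition}
\label{def:weak_flow}
A flow $\tau$ on $M$ is \emph{weakly $\Phi$-invariant} with respect to a family of surjections $\sigma_t : G \to G$ when, for all $t \in \mathbb{R}$ and $g \in G$,
\begin{equation}
\Phi_{\sigma_t(g)} = \tau_t \circ \Phi_g \circ \tau_{-t}.
\label{eq:weak_flow}
\end{equation}
\end{definition}

If $W$ or $\sigma$ is not named, we mean that one exists.

\section{Weak Invariance of Vector Fields and Flows}
\label{sec:flows}

In this section, $\Phi$ is effective and $V \in \X(M)$ is complete. We identify $g$ with $\Phi_g$, so that $G$ is a subgroup of $\Diff(M)$, while $G$ keeps its own topology. Define
\begin{equation*}
c_t : \Diff(M) \to \Diff(M), \quad f \mapsto \tau^V_t \circ f \circ \tau^V_{-t}.
\end{equation*}
Each $c_t$ is a group automorphism, and $c_{t+r} = c_r \circ c_t$. For the flow $\tau^V$, condition \eqref{eq:weak_flow} reads $\sigma_t(g) = c_t(g)$.

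\subsection{Constructing the Flow on the Group}

\begin{theorem}
\label{thm:main}
Let $\Phi$ be an effective action of a Lie group $G$ on $M$, let $V \in \X(M)$ be complete, and let $W \in \X(G)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $V$ is weakly $\Phi$-invariant with respect to $W$;
\item[(b)] $W$ is complete, and $\tau^V$ is weakly $\Phi$-invariant with respect to $\tau^W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given (b), we have $\tau^V_t(g \cdot p) = \tau^W_t(g) \cdot \tau^V_t(p)$, and the derivative of this identity at $t=0$ is \eqref{eq:weak_field}.

Assume (a). By \eqref{eq:weak_field} and the chain rule, $t \mapsto \tau^W_t(h) \cdot \tau^V_t(p)$ is an integral curve of $V$ starting at $h \cdot p$, so it equals $\tau^V_t(h \cdot p)$. Since $p$ is arbitrary,
\begin{equation}
\tau^W_t(h) = c_t(h) \quad \text{whenever $\tau^W_t(h)$ is defined.}
\label{eq:local}
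\end{equation}

Fix $g \in G$. Choose an open set $N \ni g$ and $\varepsilon > 0$ such that $\tau^W_t$ is defined on $N$ for $|t| < \varepsilon$. The subgroup $K$ generated by $N$ is open, as are its cosets, so no continuous curve in $G$ can leave $K$. Hence \eqref{eq:local} gives $c_t(N) \subseteq K$ for $|t|<\varepsilon$. Since $c_t$ is a homomorphism, $c_t(K) \subseteq K$ for these $t$, and since $c_t = (c_{t/n})^n$, the same holds for every $t$.

Thus $\gamma(t) := c_t(g)$ lies in $G$ for all $t \in \mathbb{R}$. It is an integral curve of $W$, because for each $t$ and all small $r$, \eqref{eq:local} gives
\begin{equation*}
\gamma(t+r) = c_r\big(\gamma(t)\big) = \tau^W_r\big(\gamma(t)\big).
\end{equation*}
So $W$ is complete. Each $\tau^W_t$ is then a bijection of $G$, and \eqref{eq:local} is the required identity \eqref{eq:weak_flow}.
\end{proof}

The structure of $W$, which was an input to the earlier proof, now follows from the result.

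\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, if (a) holds, then every $\tau^W_t$ lies in $\Aut(G)$ and $W$ is group linear.
\end{corollary}

\begin{proof}
The diffeomorphism $\tau^W_t$ is the restriction of $c_t$, so $\tau^W_t(gh) = \tau^W_t(g)\,\tau^W_t(h)$. The derivative at $t=0$ is \eqref{eq:linear}.
\end{proof}

\begin{remark}
For connected $G$, Theorem~\ref{thm:main} is \cite[Thm.~1]{WvG}. The implication from (b) to (a) and the uniqueness argument behind \eqref{eq:local} are the same as there. We have eliminated the group linearity calculation, the infinitesimal generator, and the argument that products of integral curves of $W$ are integral curves. The only outside result used is Fact~\ref{fact:ode}. It is remarked in \cite{WvG}, with reference to Hochschild's work on $\Aut(G)$ \cite{Hochschild1952}, that connectedness can be weakened. Working in $K$ removes that hypothesis altogether.
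\end{remark}

\subsection{Flows with No Prescribed Vector Field on the Group}

Definition~\ref{def:weak_flow} asks for no regularity of $\sigma$. To state the equivalence without naming $W$, one must therefore know that $\sigma$ is smooth. In \cite[Prop.~2]{WvG}, this step is taken by treating $\Phi_g \mapsto g$ as a smooth operation. The justification, needed equally there and here, is the following known result. We prove it in the Appendix to keep the paper self-contained.

\begin{lemma}[Iglesias-Zemmour and Karshon \cite{IZK2012}]
\label{lem:smooth}
Let $\Phi$ be effective, let $X$ be a manifold, and let $f : X \to G$ be a map for which $(x,p) \mapsto f(x) \cdot p$ is smooth. Then $f$ is smooth.
\end{lemma}

\begin{corollary}
Let $\Phi$ be effective and $V$ be complete. Then $V$ is weakly $\Phi$-invariant if and only if $\tau^V$ is.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the forward implication. If $\tau^V$ is weakly $\Phi$-invariant with respect to $\sigma$, then $\sigma_t = c_t|_G$, so $\sigma$ is an action of $\mathbb{R}$ on $G$. It is smooth by \eqref{eq:weak_flow} and Lemma~\ref{lem:smooth} with $X = \mathbb{R} \times G$. Hence $\sigma = \tau^W$ for a complete $W \in \X(G)$, and Theorem~\ref{thm:main} applies.
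\end{proof}

\section{Cascade Decompositions}
\label{sec:cascade}

We now drop the completeness of $V$, and assume that $\Phi$ is free and proper. Then $Y = M/G$ is a manifold of dimension $\dim M - \dim G$, and the projection $\pi : M \to Y$ is a submersion \cite[Ch.~21]{Lee2013}. A smooth global section $s : Y \to M$ gives the usual diffeomorphism\footnote{Freeness makes this map bijective. If its differential kills $(a,v)$, then applying $\diff\pi$ gives $v=0$, and $a=0$ follows because the orbit maps of a free action are immersions. As the dimensions agree, the inverse is smooth.}
\begin{equation}
G \times Y \to M, \quad (g,y) \mapsto g \cdot s(y).
\label{eq:trivialization}
\end{equation}
In these coordinates $s(y) = (e,y)$, and for any $V \in \X(M)$ we write $V(e,y) = \big(\hat V(y), \tilde V(y)\big) \in \mathfrak{g} \times \T_yY$. This means that $V(s(y)) = \diff\Phi^{s(y)} \hat V(y) + \diff s\, \tilde V(y)$, or equivalently
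\begin{align*}
\tilde V(y) &= \diff\pi\, V\big(s(y)\big), \\
\hat V(y) &= \big(\diff\Phi^{s(y)}\big)^{-1}\Big(V\big(s(y)\big) - \diff s\, \tilde V(y)\Big).
\end{align*}

\begin{theorem}
\label{thm:cascade}
Let $\Phi$ be free and proper, with a global section $s$. Then $V \in \X(M)$ is weakly $\Phi$-invariant with respect to $W \in \X(G)$ if and only if $W$ is group linear and, in the coordinates $p = g \cdot s(y)$, the equation $\dot p = V(p)$ reads
\begin{equation}
\dot y = \tilde V(y), \qquad \dot g = W(g) + \diff\Left_g \hat V(y).
\label{eq:cascade}
\end{equation}
In that case $\diff\pi \circ V = \tilde V \circ \pi$.
\end{theorem}

\begin{proof}
In the coordinates \eqref{eq:trivialization}, the action is $g \cdot (h,y) = (gh,y)$. With $V = (A,B)$, condition \eqref{eq:weak_field} is therefore
\begin{equation}
\begin{aligned}
A(gh,y) &= \diff\Right_h W(g) + \diff\Left_g A(h,y), \\
B(gh,y) &= B(h,y).
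\end{aligned}
\label{eq:coordinates}
\end{equation}
The case $h=e$ is exactly \eqref{eq:cascade}. Given \eqref{eq:cascade}, the second line of \eqref{eq:coordinates} holds for all $h$, and the first becomes \eqref{eq:linear} once $\diff\Left_{gh}\hat V(y)$ is cancelled from both sides. The last assertion restates $B(g,y) = \tilde V(y)$.
\end{proof}

\begin{remark}
The forward implication contains \cite[Thm.~2]{WvG}, and a version with inputs, including the converse, is in \cite[Sec.~IV]{WLvG}. Both papers use the coordinates \eqref{eq:trivialization}, but they differentiate a trajectory and then solve for $\dot g$. Writing the \emph{hypothesis} in these coordinates makes that calculation unnecessary. It also replaces the separate proofs that $V$ projects to $Y$ and that $W$ is group linear. The group linearity statement \cite[Prop.~3]{WvG} holds for all effective actions, without completeness or a section. Neither theorem needs that generality, and we do not reprove it.
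\end{remark}

\subsection{Group Affine Systems}

Following \cite{Barrau2017}, $V \in \X(G)$ is \emph{group affine} when
\begin{equation*}
V(gh) = \diff\Right_h V(g) + \diff\Left_g V(h) - \diff\Left_g \diff\Right_h V(e)
\end{equation*}
for all $g,h \in G$. Since left and right translations commute, this is \eqref{eq:linear} for the field $g \mapsto V(g) - \diff\Left_g V(e)$ (cf.\ \cite[Thm.~4.3]{vanGoor2021}). As group linear fields vanish at $e$, the second equation of \eqref{eq:cascade} is group affine for each fixed $y$. We also recover \cite[Cor.~1]{WvG}.

\begin{corollary}
The weakly $\Left$-invariant vector fields on a Lie group are exactly the group affine ones.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cascade} to $\Phi = \Left$, where $Y$ is a point and $s \equiv e$. Then \eqref{eq:cascade} says that $W(g) = V(g) - \diff\Left_g V(e)$, so $V$ is weakly $\Left$-invariant exactly when this field is group linear.
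\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For an effective action and a complete weakly invariant vector field, the flow on the symmetry group can be constructed by conjugation. This proves the equivalence theorem of Welde and van Goor without the theory of group linear vector fields, and for disconnected groups as well. For a free and proper action with a global section, their cascade is the definition of weak invariance evaluated along the section.

\appendix

The following proof condenses the argument of \cite{IZK2012}, from which we take the use of finitely many test points and of countability. It is not used in Theorem~\ref{thm:main} or Theorem~\ref{thm:cascade}.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
If $\xi \in \mathfrak{g}$ satisfies $\diff\Phi^p(\xi) = 0$ for all $p$, then $\exp(t\xi)$ acts trivially for all $t$, so $\xi = 0$. Hence the differentials at $e$ of the functions $g \mapsto \varphi(g \cdot p)$, with $\varphi \in C^\infty(M)$ and $p \in M$, span $\mathfrak{g}^*$. Choosing a basis among them gives a map
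\begin{equation*}
\psi : G \to \mathbb{R}^{\dim G}, \quad g \mapsto \big(\varphi_i(g \cdot p_i)\big)_i,
\end{equation*}
whose differential at $e$ is invertible. The set
\begin{equation*}
D = \{ g \in G : \psi(g) = \psi(e),\ \diff\psi \text{ is invertible at } g \}
\end{equation*}
is discrete by the inverse function theorem, and so it is countable.

Fix $x_0 \in X$. The map $(u,x) \mapsto \psi\big(u f(x)\big)$ on $G \times X$ is smooth by hypothesis. Its partial differential in $u$ is invertible exactly when $\diff\psi$ is invertible at $u f(x)$. This is thus an open condition on $(u,x)$, and it holds at $\big(f(x_0)^{-1}, x_0\big)$. The implicit function theorem gives a connected open set $U \ni x_0$ and a smooth map $u : U \to G$ with $u(x_0)f(x_0) = e$ and $u(x)f(x) \in D$ for all $x \in U$.

For each $p \in M$, the map $x \mapsto u(x) \cdot \big(f(x) \cdot p\big)$ is continuous on $U$ and takes values in the countable set $D \cdot p$. A nonempty countable connected subset of a manifold is a point, so this map is constantly $p$. By effectiveness, $f(x) = u(x)^{-1}$ on $U$, and $f$ is smooth near $x_0$.
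\end{proof}

\end{document}
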